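# Affine Scaling of Every Order Can Fail For Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muramatsu showed that the affine scaling algorithm can converge to a non-optimal point of a semidefinite program. We ask whether the failure disappears when the algorithm follows the Taylor polynomial of degree $r$ of the affine scaling trajectory instead of its tangent. With sufficiently short steps, every order $r\ge2$ solves Muramatsu's example from every interior point. Nevertheless, no order is globally convergent in general. For every $r\ge 2$ and every sufficiently small constant stepsize $\lambda$, we construct a program in $15\times15$ matrices, with data depending on $r$ and $\lambda$, and a starting point from which the objective values converge to a non-optimal value. The program and its dual are strictly feasible, and the primal optimal solution is unique and strictly complementary. With long steps, every order and every step ratio fail on an open set of starting points of one $2\times2$ program.

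## 1 Introduction

The affine scaling algorithm of Dikin [3] is Euler's method for a vector field on the interior of the feasible region. For linear programming (LP), Tsuchiya and Muramatsu [12] proved its global convergence for step ratios up to $2/3$. The integral curves of the field were studied by Bayer and Lagarias [2]. Their Taylor coefficients at a point are all obtained from a single matrix factorization, so it is inexpensive to follow a polynomial arc instead of a ray. Such *power series algorithms* were developed for LP by Adler, Karmarkar, Resende and Veiga [1], by Karmarkar, Lagarias, Slutsman and Wang [5], and in the primal-dual setting by Monteiro, Adler and Resende [7].

For semidefinite programming (SDP), Goldfarb and Scheinberg [4] proved convergence of the trajectories. Muramatsu [8], however, found a $2\times2$ program on which the discrete algorithm fails with both short and long steps. Muramatsu and Vanderbei [9] obtained failures of several primal-dual variants. Convergence has been recovered by changing the stepsize rule (Qian, Liao and Sun [10]) or by replacing Dikin's ellipsoid with a cone (Renegar and Sondjaja [11]). As far as we know, the global convergence of the primal power series algorithms for SDP has not been settled for any order $r\ge2$.

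The example of [8] suggests that these algorithms should converge. There, a straight step beside a curved boundary loses a fixed fraction of the distance to the boundary. An arc of degree two bends with the boundary, and we show that it does solve that example (Proposition 2).

In this paper, we prove that every order can fail nonetheless. For long steps, an argument in the spirit of [8] suffices (Theorem 3). Our main result, Theorem 8, treats short steps: for each $r\ge2$ and each sufficiently small constant stepsize, it gives a $15\times15$ program and a failing starting point. The mechanism differs from that of [8]. The truncation errors are negligible except when the iterates cross from one vertex of a certain triangle to the next. We arrange that the errors made in one crossing cause another crossing much later, so that the process never ends. The use of a symmetric, self-similar orbit to defeat affine scaling goes back to Mascarenhas [6], who considered first order steps of ratio $0.999$ in LP.

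Section 2 defines the algorithms. Sections 3 and 4 treat long and short steps, respectively, and Section 5 states what remains open.

## 2 The Power Series Affine Scaling Algorithm for SDP

Consider the problem
$$\min\ f(X)=C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \text{ for all } i,\quad X\succeq0 \tag{1}$$
in real symmetric $n\times n$ matrices. We suppose that the $A_i$ are linearly independent, that a positive definite feasible point exists, and that $f$ is not constant on the feasible region.

For an interior point $X$, let $S(X)$ minimize $\|X^{1/2}SX^{1/2}\|_F$ over $S\in C+\operatorname{span}\{A_i\}$. As in [8], put
$$D(X)=XS(X)X,\qquad \delta(X)=\sqrt{C\bullet D(X)}>0.$$
The *trajectory* through $X$ is the solution of $\dot\Gamma=-D(\Gamma)$, $\Gamma(0)=X$. Along it, $\dot f=-\delta^2$. The derivative of $\Gamma^{-1}$ is $S(\Gamma)$. Hence, in any affine coordinates on the constraint space, the trajectory is characterized by
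$$\frac{d}{dt}\operatorname{grad}\log\det\Gamma(t)=\operatorname{grad} f. \tag{2}$$
This is the linearization by Legendre transform coordinates of [2].

Let $\Gamma_r$ be the Taylor polynomial of $\Gamma$ of degree $r$ at $t=0$. The *short step algorithm of order $r$*, with stepsize $\lambda>0$, is
$$X^+=\Gamma_r(\alpha),\qquad \alpha=\lambda/\delta(X). \tag{3}$$
The *long step algorithm of order $r$*, with ratio $0<\mu<1$, is
$$X^+=\Gamma_r(\mu\rho),\qquad \rho=\sup\{\rho'\mid \Gamma_r(t)\succ0\text{ for }0\le t\le\rho'\}, \tag{4}$$
provided that $\rho$ is finite. For $r=1$ these are the two algorithms of [8].

The step (3) commutes with every affine change of coordinates that changes $\log\det$ by a constant, and $f$ by a positive factor and a constant. We write $[t^l]\,h$ for the coefficient of $t^l$ in the Taylor series of $h$.

**Proposition 1** *There is $\bar\lambda=\bar\lambda(r,n)>0$ such that, for $\lambda\le\bar\lambda$, the step (3) satisfies $X^+\succ0$ and $f(X^+)\le f(X)-\lambda\delta(X)/2$.*

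*Proof:* By invariance, we may assume that $X=I$ and that $C$ is a unit vector in the null space of the constraints. The Taylor coefficients of $\Gamma$ depend continuously on this subspace and this vector, which range over a compact set. Thus $X^+=I-\lambda C+O(\lambda^2)$ uniformly. □

The example of [8] is
$$\min\ x+y\quad\text{subject to}\quad\begin{pmatrix}x&1\\1&y\end{pmatrix}\succeq0. \tag{5}$$

**Proposition 2** *If $r\ge2$ and $\lambda\le\bar\lambda(r,2)$, the short step algorithm converges to the optimal solution of (5) from every interior point.*

*Proof:* Put $\Delta=xy-1$. By formula (26) of [8],
$$\dot x=-\frac{\Delta(x^2-1)}{\Delta+2},\quad \dot y=-\frac{\Delta(y^2-1)}{\Delta+2},\quad \dot\Delta=-\frac{\Delta^2(x+y)}{\Delta+2},\quad \delta^2=\frac{\Delta(x^2+y^2-2)}{\Delta+2}.$$
The iterates and their forward trajectories stay in a bounded level set, and $\Delta$ decreases along trajectories. By induction, the $l$-th derivatives of $x$ and $y$ are $O(\Delta^l)$ on this set.

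Suppose that $x_k+y_k$ decreases to a limit greater than $2$. Then $\delta_k$ is of exact order $\sqrt{\Delta_k}$, and Proposition 1 gives $\sum\sqrt{\Delta_k}<\infty$. On the other hand, since $r\ge2$,
$$\Delta_{k+1}=\Delta_k+O(\alpha_k\Delta_k^2)+O\big((\alpha_k\Delta_k)^{r+1}\big)=\Delta_k\big(1+O(\sqrt{\Delta_k})\big).$$
So $\Delta_k$ has a positive limit, a contradiction. Therefore $x_k+y_k\to2$, which forces $(x_k,y_k)\to(1,1)$. □

## 3 An Example for the Long Step Strategy

Consider
$$\min\ X_{11}-X_{22}\quad\text{subject to}\quad X_{11}+X_{22}=2,\quad X\succeq0. \tag{6}$$
It is strictly feasible, as is its dual. The unique optimal solutions $X^*=\operatorname{diag}(0,2)$ and $S^*=\operatorname{diag}(2,0)$ are strictly complementary.

**Theorem 3** *For every $r\ge1$ and $0<\mu<1$, there is a nonempty open set of starting points from which the long step algorithm of order $r$ converges to a non-optimal point of (6).*

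*Proof:* Write $X_{11}=1+x_1$ and $X_{12}=x_2$, so that $f=2x_1$ and $\Delta=\det X=1-|x|^2$. Let $e=(1,0)$, and rescale the time of the trajectory through $x$ by $\tau=\Delta t$. By (2), this trajectory is
$$x(\tau)=\beta\,(x-\tau e),\qquad \beta=\frac{2}{\Delta+\sqrt{\Delta^2+4|x-\tau e|^2}},$$
and its determinant is $\beta\Delta$. Here $\beta=1$ at $\tau=0$.

If $|\bar x|=1$, these functions are analytic in $(x,\tau)$ near $(\bar x,0)$. Hence
$$\det\Gamma_r=\beta\Delta-\tau^{r+1}E(x,\tau) \tag{7}$$
with $E$ analytic there. The generating function of the Legendre polynomials $P_l$ gives
$$E(\bar x,0)=-2[\tau^{r+1}]\frac{1-\tau\bar x_1}{\sqrt{1-2\tau\bar x_1+\tau^2}}
=2\big(\bar x_1P_r(\bar x_1)-P_{r+1}(\bar x_1)\big)=\frac{2(1-\bar x_1^2)}{r+1}P_r'(\bar x_1).$$
Since $P_r'(1)>0$, we can fix $\bar x$ with $0<\bar x_1<1$ and $\bar E=E(\bar x,0)>0$.

As an interior point $x$ tends to $\bar x$, the first positive zero of (7) is $(1+o(1))(\Delta/\bar E)^{1/(r+1)}$. So in some ball about $\bar x$, contained in $\{x_1>0\}$, we have
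$$\Delta^+\le(1-\mu^{r+1}/2)\Delta,\qquad |x^+-x|=O(\Delta^{1/(r+1)}).$$
While the iterates stay in the ball, their total displacement is $O(\Delta_0^{1/(r+1)})$. If they start close enough to $\bar x$, they therefore never leave it, and they converge. The optimal solution $(-1,0)$ is not in the closure of the ball. □

## 4 An Example for the Short Step Strategy

From now on $r\ge2$, and the index $j$ runs over the integers modulo $3$. The variables are $U=(\xi,p,w,c)$, four vectors in $R^3$ with $\xi_0+\xi_1+\xi_2=1$. For parameters $0<\varepsilon\le1/4$ and $|\varphi|\le1/2$, put
$$y_j=\xi_j+\varepsilon\xi_{j+1}+\varepsilon^2\xi_{j+2},\qquad z_j=2+\xi_j-\xi_{j-1}+\varphi\,(\xi_{j+1}-\tfrac13).$$
On the triangle $\xi\ge0$ we have $\varepsilon^2\le y_j\le1$, $z_j\ge5/6$ and $\sum z_j=6$.

Let $(h_0,h_1,h_2)=(1,\frac12,1)$. For $|\gamma|\le1$ and real $\eta$, consider
$$(\mathrm P_\eta)\qquad
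\begin{aligned}
&\min\ f=\sum_j(\gamma w_j-2p_j+\eta h_jc_j)\\
&\text{subject to}\quad B_j=\begin{pmatrix}z_j&0&p_j\\0&y_j&w_j\\p_j&w_j&c_j\end{pmatrix}\succeq0,\quad w_j+\eta c_j\ge0,\quad \xi_j\ge0 .
\end{aligned}$$
The block diagonal matrix formed from these constraints ranges over an affine space of symmetric $15\times15$ matrices, so $(\mathrm P_\eta)$ has the form (1). Our example is $(\mathrm P_1)$.

**Proposition 4** *The program $(\mathrm P_1)$ and its dual are strictly feasible. The primal optimal solution is unique and has a strictly complementary dual solution. The optimal value is less than $-8$.*

*Proof:* Taking $\xi>0$, $p=w=0$ and $c>0$ gives an interior point. With $u_j=(-1,\gamma/2,h_j)^t$ we have
$$f=\sum_j\frac{u_j^tB_ju_j}{h_j}-\sum_j\frac{z_j+\gamma^2y_j/4}{h_j}.$$
The last sum is a constant plus $z_1+\gamma^2y_1/4$. On the triangle it is maximized only at $\xi=(0,1,0)$, where it exceeds $8$. Thus
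$$f=f^*+\sum_j u_j^tB_ju_j/h_j+\pi_0\xi_0+\pi_2\xi_2,\qquad f^*<-8,\quad \pi_0,\pi_2>0. \tag{8}$$

The equations $\xi=(0,1,0)$ and $B_ju_j=0$ determine one point. At this point each $B_j$ is positive semidefinite of rank two, and $w_j+c_j\ge(z_j-|\gamma|/2)/h_j>0$. So it is the unique optimal solution, and its rank is $10$. The identity (8) exhibits a dual optimal slack matrix of rank $5$. Finally, the dual of an SDP with a nonempty bounded optimal set is strictly feasible. □

Let $\Psi_\eta$ denote the step (3) for $(\mathrm P_\eta)$, and let $\mathcal T_q(\xi,p,w,c)=(\xi,qp,qw,q^2c)$ for $q>0$. By invariance,
$$\Psi_\eta\circ\mathcal T_q=\mathcal T_q\circ\Psi_{q\eta}. \tag{9}$$

We first construct an orbit of $\Psi_0$ that shrinks under this scaling, so **we take $\eta=0$ until Theorem 8**. The map $\Psi_0$ commutes with $\mathcal T_q$ and with two further maps:

- the cyclic shift $(\sigma u)_j=u_{j-1}$, applied to all four vectors;
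- the *shears* $(p_j,c_j)\mapsto(p_j+\tau z_j,\ c_j+2\tau p_j+\tau^2z_j)$, which change $f$ by the constant $-12\tau$.

Let $\mathbf 1=(1,1,1)$ and $\omega=e^{2\pi\mathrm i/3}$. For $u\in R^3$ put
$$\langle u\rangle=\frac{u_1-u_0}{2}+\frac{\mathrm i}{\sqrt3}\Big(u_2-\frac{u_0+u_1}{2}\Big).$$
This map has kernel $R\mathbf 1$, and $\langle\sigma u\rangle=\omega\langle u\rangle$. We represent the differential of a function $h$ on the plane $\sum\xi_j=1$ by the complex number $\nabla h=\langle\partial h/\partial\xi\rangle$. In particular,
$$\nabla z_j=\omega^{j-1}(1+\mathrm i\varphi/\sqrt3).$$

We use the coordinates
$$m_j=\frac{p_j}{z_j},\qquad s_j=c_j-\frac{p_j^2}{z_j}-\frac{w_j^2}{y_j},\qquad g_j=\frac1{w_j}-\frac{2w_j}{s_jy_j}.$$
A shear adds a multiple of $\mathbf 1$ to $m$ and fixes $\xi,s,g$. The variable $w_j>0$ is a smooth function of $(y_j,s_j,g_j)$, being the minimizer in
$$H(\xi;s,g)=\sum_j\Big(-\log z_j-\log y_j+\min_{w>0}\Big(\frac{w^2}{s_jy_j}+g_jw-\log w\Big)\Big).$$
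The function $H$ is smooth and convex in $\xi$ on a neighborhood of the closed triangle. Define
$$\zeta=\nabla\Big(H-\sum_j\log\xi_j\Big),\qquad v=2\sum_jm_j\nabla z_j,\qquad a=2\sum_js_j\nabla z_j .$$
For fixed $(s,g)$, the map $\xi\mapsto\zeta$ is the gradient of a barrier with positive definite Hessian, hence a diffeomorphism from the open triangle onto $\mathbb C$. Thus $(\zeta,m,s,g)$ determines $U$. Also, $v$ and $a$ determine $m$ and $s$ up to multiples of $\mathbf 1$.

We have $\log\det X=\sum\log(\xi_jw_jz_jy_js_j)$. Its derivatives with respect to $c_j$, $p_j$, $w_j$ and $\xi$ are
$$1/s_j,\qquad -2m_j/s_j,\qquad g_j,\qquad -\zeta+\sum_j m_j^2\nabla z_j/s_j.$$
Therefore (2) reads
$$\dot s=0,\qquad \dot m=s,\qquad \dot g=\gamma\mathbf 1,\qquad \dot\zeta=v,\qquad \dot v=a. \tag{10}$$

Along a trajectory, then, $\zeta$ moves with constant acceleration $a$. Truncation errors change $s$, and hence $a$. We shall use them to steer $\zeta$ around the origin forever.

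The next proposition shows that these errors are small when $\xi$ is near a vertex. Put $d=1-\max_j\xi_j$. Given $M>0$, let $\mathcal K$ be the set
$$\xi\ge0,\qquad |v|\le M,\qquad \tfrac12\le s_j\le2,\qquad |g_j|\le1 .$$

**Proposition 5** *Fix $r$, $\varepsilon$ and $M$. In the coordinates $(\xi,m,s,g)$, the vector field (10) extends smoothly to the closed triangle, leaving each edge invariant. For small $|\gamma|$ and $\lambda$, the following holds uniformly on $\mathcal K$ and in $\varphi$. The function $\delta$ is bounded above and away from zero, and*
$$\delta^2=2\sum_jz_js_j+O(d^2+|\gamma|). \tag{11}$$
*A step from an interior point gives an interior point, with*
$$\zeta^+=\zeta+\alpha v+\alpha^2a/2+O(\alpha^{r+1}), \tag{12}$$
$$(m^+,s^+,g^+)=(m+\alpha s,\ s,\ g+\alpha\gamma\mathbf 1)+O\big(\alpha^{r+1}(d^2+|\gamma|)\big), \tag{13}$$
$$s_j^+=s_j-\alpha^{r+1}\big(E_j+O(\alpha)\big). \tag{14}$$
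*Here $E_j$ is the smooth function given, in terms of the trajectory through the point, by*
$$E_j=[t^{r+1}]\Big\{z_j(t)s_j^2t^2+y_j(t)\Big(\frac{w_j(t)}{y_j(t)}-\frac{w_j(0)}{y_j(0)}\Big)^2\Big\}. \tag{15}$$

*Proof:* After a shear we may assume $\sum m_j=0$, which makes $\mathcal K$ compact. Write $\dot\xi_j=\xi_j^2\Phi_j$. The equations $\dot\zeta=v$ and $\sum\dot\xi_j=0$ become three real linear equations for $\Phi$:
$$\langle\Phi\rangle+\partial_\xi(\nabla H)\,\dot\xi=v-\gamma\sum_j\partial_{g_j}\nabla H,\qquad \sum_j\xi_j^2\Phi_j=0. \tag{16}$$
Evaluating the first left hand side, as a differential, on the vector $\dot\xi$ gives $\sum\xi_j^2\Phi_j^2+H''[\dot\xi,\dot\xi]$. For a solution of the homogeneous system this vanishes, so $\xi_j\Phi_j=0$ for all $j$. Then $\langle\Phi\rangle=0$, so $\Phi$ is a multiple of $\mathbf 1$, and hence $\Phi=0$. Thus (16) is nonsingular on the closed triangle, and $\Phi$ is smooth there. This proves the first assertion.

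Next,
$$\delta^2=-\dot f=2\sum_jz_js_j+2\sum_jm_j\dot z_j-\gamma\sum_j\dot w_j. \tag{17}$$
For $\gamma=0$, the same evaluation of (16) shows that the middle term is nonnegative, so $\delta^2\ge6$. By compactness, $\delta$ is bounded above and away from zero for small $|\gamma|$.

Every time derivative of $\xi_j$ of positive order is $\xi_j^2$ times a smooth function. In particular, $\xi_j$ changes by a bounded factor along the trajectory during one step. The two smaller coordinates are at most $d$, and the three coordinates have constant sum. So all derivatives of $\xi$ of positive order are $O(d^2)$, and those of $w$ are $O(d^2+|\gamma|)$. This gives (11).

We have $p_j=z_jm_j$ and $c_j=s_j+z_jm_j^2+w_j^2/y_j$, where $m_j$ is affine in $t$. By the Leibniz rule, the derivatives of $U$ of order at least three are $O(d^2+|\gamma|)$. Since $r\ge2$, Taylor's theorem gives
$$U^+-U(\alpha)=O\big(\alpha^{r+1}(d^2+|\gamma|)\big),\qquad \xi_j^+-\xi_j(\alpha)=O(\alpha^{r+1}\xi_j^2).$$
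Hence the new point is interior and (13) holds. The error in $1/\xi_j$ is $O(\alpha^{r+1})$, which gives (12).

Finally, the differential of the Schur complement $s_j$ is $u^t(dB_j)u$, where $u=(-m_j,-w_j/y_j,1)^t$. With $u$ frozen at $t=0$, the function $u^tB_j(t)u$ equals $s_j$ plus the expression in braces in (15). This proves (14). □

We now compute the total error made while $\xi$ traverses an edge. Take $\gamma=0$, $g=0$, $s=\mathbf 1$ and $\xi=(1-x,x,0)$. Then $a=0$ and $w_j=\sqrt{y_j/2}$.

The function $\theta=2\operatorname{Re}\zeta$ does not involve $1/\xi_2$, so it extends to the open edge. There it equals $F'(x)$, where
$$F(x)=-\log x-\log(1-x)-\sum_j\log z_j-\frac32\sum_j\log y_j. \tag{18}$$
It moves at the constant speed $\nu=2\operatorname{Re}v$, which we take positive. Let $\chi$ be the inverse function of $F'$, and regard $y_j,z_j$ as functions of $\theta$ through $x=\chi(\theta)$. By (17) and (15),
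$$\delta^2=12+\nu^2\chi',\qquad E_j=\nu^{r+1}e_j+\nu^{r-1}\frac{z_j^{(r-1)}}{(r-1)!},$$
where
$$e_j(\theta)=\frac12[t^{r+1}]\Big(\sqrt{y_j(\theta+t)/y_j(\theta)}-1\Big)^2.$$
Define
$$\kappa_j(\nu,\varphi)=\int_{-\infty}^{\infty}\frac{E_j}{\delta^{r}}\,\frac{d\theta}{\nu}
=\int_{-\infty}^\infty\Big(\chi'+\frac{12}{\nu^2}\Big)^{-r/2}\Big(e_j+\frac{z_j^{(r-1)}}{(r-1)!\,\nu^2}\Big)d\theta. \tag{19}$$
We shall see that one crossing lowers $s_j$ by $\lambda^r(\kappa_j+o(1))$.

**Proposition 6** *For every $r\ge2$ and $\varrho>0$ there are $\varepsilon,L,V>0$ with the following property. For all $\nu\ge V$ and $|\varphi|\le1/2$, we have $\sum_j\kappa_j\ge1$, and*
$$J(\nu,\varphi)=\frac2L\sum_j\kappa_j\nabla z_j\quad\text{satisfies}\quad |J-\nabla z_1|\le\varrho .$$

*Proof:* First fix $\varepsilon$. Near $\theta=\pm\infty$, $\chi$ is an analytic function of $1/\theta$ with nonzero derivative. So $\chi'$ is of exact order $(1+|\theta|)^{-2}$, and $\chi^{(l)}=O((1+|\theta|)^{-l-1})$ for $l\ge1$. Consequently
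$$e_j=O\big((1+|\theta|)^{-r-3}\big),\qquad z_j^{(r-1)}=O\big((1+|\theta|)^{-r}\big),$$
and the first factor in the last integral of (19) is $O(\min(1+|\theta|,\nu)^r)$. Hence (19) converges, and the term containing $z_j$ contributes $O(1/\nu)$. By dominated convergence, as $\nu\to\infty$ and uniformly in $\varphi$,
$$\kappa_j\to\kappa_j^\infty=\int(\chi')^{-r/2}e_j\,d\theta=\int_0^1(F'')^{1+r/2}e_j\,dx. \tag{20}$$

We evaluate (20) as $\varepsilon\to0$. Write (18) as $F=-\sum_\ell n_\ell\log\ell$, a sum over eight affine functions $\ell$ with weights $n_\ell\in\{1,3/2\}$. For $0<x\le1/2$ put $\beta_\ell=x\ell'/\ell(x)$. These numbers lie in $[-1,1]$, and $\beta_\ell=1$ for $\ell=x$. If $\chi(\theta+t)=x(1+\psi)$, then
$$xt=\sum_\ell\frac{n_\ell\beta_\ell^2\psi}{1+\beta_\ell\psi},\qquad \frac{y_j(\theta+t)}{y_j(\theta)}=1+\beta_{y_j}\psi,\qquad x^2F''=\sum_\ell n_\ell\beta_\ell^2\ge1 .$$
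It follows that the last integrand in (20) equals $I_j(\beta)/x$. Here $I_j$ is smooth on the compact cube of the seven remaining $\beta_\ell$, does not depend on $\varepsilon$ or $\varphi$, and vanishes when $\beta_{y_j}=0$.

Suppose that every $\beta_\ell$ is $0$ or $1$ and that $\beta_{y_j}=1$. With $\bar n=\sum n_\ell\beta_\ell$, we get $1+\psi=(1-xt/\bar n)^{-1}$, and therefore
$$I_j=\tfrac12\,\Omega\,\bar n^{-r/2},\qquad \Omega=[t^{r+1}]\big((1-t)^{-1/2}-1\big)^2>0 .$$

On our edge,
$$y_1=x+\varepsilon^2(1-x),\qquad y_0=(1-x)+\varepsilon x,\qquad y_2=\varepsilon y_0 .$$
On $(0,1/2]$ we have $0\le\beta_{y_1}\le x/\varepsilon^2$ and $0\le1-\beta_{y_1}\le\varepsilon^2/x$. The other six numbers satisfy $|\beta_\ell|\le3x$. Replace $\beta_{y_1}$ by the indicator of $x>\varepsilon^2$, and the other six by zero. Since $I_j$ is Lipschitz, the integral changes by $O(1)$, uniformly in $\varepsilon$ and $\varphi$. After this replacement only $j=1$ contributes, with $\bar n=5/2$ on $[\varepsilon^2,1/2]$.

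The interval $[1/2,1)$ is treated in the same way after replacing $(x,t)$ by $(1-x,-t)$, which introduces the factor $(-1)^{r+1}$. There $j=0$ and $j=2$ contribute, with $\bar n=4$ on $\varepsilon\le1-x\le1/2$. Altogether,
$$(\kappa_0^\infty,\kappa_1^\infty,\kappa_2^\infty)=(\kappa'',\kappa',\kappa'')\log\frac1\varepsilon+O(1),$$
where
$$\kappa'=\Omega\,(5/2)^{-r/2},\qquad \kappa''=\tfrac12(-1)^{r+1}\Omega\,4^{-r/2}.$$

Since $\kappa'>2|\kappa''|$, the sum $\sum\kappa_j^\infty$ tends to $+\infty$ as $\varepsilon\to0$. Put $L=2(\kappa'-\kappa'')\log(1/\varepsilon)$. Because $\sum\nabla z_j=0$, we also have $(2/L)\sum\kappa_j^\infty\nabla z_j\to\nabla z_1$. Choose first $\varepsilon$ small, and then $V$ large. □

**Proposition 7** *For every $r\ge2$ there is $\varepsilon$ such that the following holds for all sufficiently small $\lambda>0$. There are parameters $\varphi,\gamma$, an integer $N\ge1$, a number $0<Q<1$ and an interior point $U^*$ of $(\mathrm P_0)$ with*
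$$\Psi_0^{3N}(U^*)=\mathcal T_QU^* .$$

*Proof:* We find $N$ steps whose effect is a cyclic shift, a scaling and a shear.

*Step 1: a limiting problem.* Let $u=(R,\hat v,\hat a,\varphi,\hat g,\hat\gamma)$, where $R,\varphi,\hat\gamma$ are real, $\hat v,\hat a$ are complex, and $\hat g$ is a real 3-vector with $\sum\hat g_j=0$. For $J\in\mathbb C$ put
$$\hat\zeta(\tau)=-\mathrm iR+\hat v\tau+\tfrac12\hat a\tau^2-\tfrac12J\max(\tau,0)^2,$$
$$G(u,J)=\Big(\hat\zeta(1)-\omega\hat\zeta(-1),\ \ \hat\zeta'(1)-\omega\hat\zeta'(-1),\ \ (1-\omega)\hat a-J,\ \ \hat g+2\hat\gamma\mathbf 1-\sigma\hat g\Big).$$
The equation $G=0$ is equivalent to
$$\hat a=\frac{J}{1-\omega},\qquad \hat v=\frac{2J}{3},\qquad R=\frac{\hat v}{\sqrt3},\qquad \hat g=0,\qquad\hat\gamma=0 .$$

The map $G_0(u)=G(u,1+\mathrm i\varphi/\sqrt3)$ is affine between real spaces of dimension nine. Since $R$ is real, it has exactly one zero $u^*$, at which $\varphi=0$. Hence $G_0$ is invertible. At $u^*$, with $J=1$,
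$$\hat\zeta(\tau)=\frac{2\tau}{3}-\frac{\tau|\tau|}{4}-\frac{\mathrm i}{\sqrt3}\Big(\frac23-\frac{\tau^2}{4}\Big).$$

We can therefore choose a closed ball $\mathcal B$ about $u^*$ and a number $\varrho>0$ with three properties:

- On $\mathcal B$ we have $|\varphi|\le1/2$, $\operatorname{Re}\hat v\ge1/2$ and $\operatorname{Re}\hat a\ge0$.
- The set $G_0(\mathcal B)$ contains the closed ball of radius $3\varrho$ about $0$.
- If $u\in\mathcal B$ and $|J-\nabla z_1|\le\varrho$, then
$$\operatorname{Re}\hat\zeta'\ge\tfrac17,\qquad|\hat\zeta'|\le1,\qquad \operatorname{Im}\hat\zeta\le-\tfrac15\qquad\text{on }[-1,1]. \tag{21}$$

Take $\varepsilon,L,V$ from Proposition 6, and put $M=2V$. For $u\in\mathcal B$ we set $\nu=2V\operatorname{Re}\hat v\ge V$ and $J=J(\nu,\varphi)$. All estimates below are for $\lambda\to0$ and are uniform in $u\in\mathcal B$.

*Step 2: the orbit and a priori bounds.* Put
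$$T=\frac{V}{L\lambda^r},\qquad N=\Big\lfloor\frac{2\sqrt{12}\,T}{\lambda}\Big\rfloor,\qquad\gamma=\frac{\lambda\hat\gamma}{T}.$$
Start the algorithm at the point given by
$$\zeta_0=VT\hat\zeta(-1),\qquad v_0=V\hat\zeta'(-1),\qquad a_0=\frac VT\hat a,\qquad g^{(0)}=\lambda\hat g,$$
with $\sum_jm_j^{(0)}=0$ and $\sum_js_j^{(0)}=3$. Let $t_k=-T+\sum_{l<k}\alpha_l$.

Let $K\le N$ be the largest integer such that every iterate with $k<K$ lies in $\mathcal K$ and satisfies
$$\operatorname{Re}v_k\ge V/10,\qquad\operatorname{Im}\zeta_k\le-VT/10. \tag{22}$$
For these $k$, the number $\alpha_k$ is of exact order $\lambda$. By (12), $\theta_k=2\operatorname{Re}\zeta_k$ increases by an amount of exact order $\lambda$ at each step.

Since $\zeta=-\langle(1/\xi_j)_j\rangle+O(1)$ on $\mathcal K$, we have $\xi_2=O(1/T)$ by (22), and $\theta=1/\xi_0-1/\xi_1+O(1)$. Hence
$$d_k=O\big((1+|\theta_k|)^{-1}+\lambda^r\big).$$
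Consequently, uniformly in $\Theta\ge0$,
$$\sum_{k<K,\ |\theta_k|\ge\Theta}\alpha_k(d_k^2+|\gamma|)=O\Big(\frac1{1+\Theta}+\lambda\Big). \tag{23}$$
Summing (13) gives, for $k\le K$,
$$s^{(k)}=\mathbf 1+O(\lambda^r),\qquad a_k=O(1/T),\qquad g^{(k)}=g^{(0)}+\gamma(t_k+T)\mathbf 1+O(\lambda^r). \tag{24}$$
From (11), (23) and (24) we also get
$$k\lambda=\sum_{l<k}\alpha_l\delta_l=\sqrt{12}\,(t_k+T)+O(1). \tag{25}$$

*Step 3: the orbit follows $\hat\zeta$.* We claim that for $k\le K$,
$$\frac{\zeta_k}{VT}=\hat\zeta(t_k/T)+o(1),\qquad\frac{v_k}{V}=\hat\zeta'(t_k/T)+o(1). \tag{26}$$

Call $k$ *early*, *middle* or *late* according as $\theta_k<-\sqrt T$, $|\theta_k|\le\sqrt T$ or $\theta_k>\sqrt T$. These types occur in this order, and $0$ is early. By (13) and (23), the early and late steps change $s$ by $o(\lambda^r)$ in total variation, and hence $a$ by $o(1/T)$. The middle steps take total time $O(\sqrt T)$.

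Summing (12) and (13) now shows that (26) holds with $J$ replaced by $0$, up to the first late index, or up to $K$ if there is none. With $J=0$, the real part of $\hat\zeta$ vanishes at $0$ and has slope at least $1/7$ on $[-1,1]$. So all these indices have $t_k\le o(T)$, and (26) holds for them as stated. Moreover, the middle indices have $t_k=o(T)$ and $v_k=V\hat v+o(1)$.

Suppose that a late index $k\le K$ exists, and fix $\Theta$. At the iterates with $|\theta_k|\le\Theta$, the quantities $\xi_2$, $s-\mathbf 1$, $g$ and $\gamma$ are $o(1)$, and therefore $\xi_1=\chi(\theta_k)+o(1)$. By continuity, $E_j$ and $\delta$ differ by $o(1)$ from their values in (19) at $\theta_k$. Also
$$\alpha_k^{r+1}=(1+o(1))\,\lambda^r\delta_k^{-r}\,\frac{\theta_{k+1}-\theta_k}{\nu}.$$
By (14), the change of $s_j$ over these steps, divided by $-\lambda^r$, is up to $o(1)$ a Riemann sum for the part of (19) over $[-\Theta,\Theta]$. By (13) and (23), the remaining steps contribute $O(1/(1+\Theta)+\lambda)$ to this quotient. Letting $\lambda\to0$ and then $\Theta\to\infty$, we obtain for all late $k\le K$
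$$s_j^{(k)}=s_j^{(0)}-\lambda^r\big(\kappa_j+o(1)\big),\qquad a_k=\frac VT\big(\hat a-J+o(1)\big). \tag{27}$$
Summing (12) and (13) over the late steps completes the proof of (26).

By (21), (24) and (26), the iterate with index $K$ also lies in $\mathcal K$ and satisfies (22). Therefore $K=N$. By (25), $t_N=T+O(1)$, so $N$ is late.

*Step 4: closing the orbit.* Define $q>0$ by $q^2=\frac13\sum_js_j^{(N)}$. By (27) and Proposition 6, $q<1$ and $q=1-O(\lambda^r)$. Put
$$G_\lambda(u)=\Big(\frac{\zeta_N-\omega\zeta_0}{VT},\ \ \frac{v_N-q\omega v_0}{V},\ \ \frac{a_N-q^2\omega a_0}{V/T},\ \ \frac{g^{(N)}-q^{-1}\sigma g^{(0)}}{\lambda}\Big).$$
This map is continuous on $\mathcal B$, because $N$ does not depend on $u$.

By (24), (26), (27) and $r\ge2$, we have $G_\lambda(u)=G(u,J)+o(1)$. Since $|G(u,J)-G_0(u)|\le2\varrho$, it follows that $|G_\lambda-G_0|\le3\varrho$ for small $\lambda$. The map $u\mapsto G_0^{-1}(G_0(u)-G_\lambda(u))$ then sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, which is a zero of $G_\lambda$.

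At this zero,
$$\zeta_N=\omega\zeta_0,\qquad s^{(N)}=q^2\sigma s^{(0)},\qquad g^{(N)}=q^{-1}\sigma g^{(0)},\qquad m^{(N)}=q\sigma m^{(0)}+\tau_0\mathbf 1$$
for some real $\tau_0$. Shearing the starting point by $-\tau_0/(1-q)$ makes $\tau_0=0$. Call the resulting point $U^*$.

The scaling $\mathcal T_q$ acts by $(\zeta,m,s,g)\mapsto(\zeta,qm,q^2s,g/q)$, so $\Psi_0^N(U^*)=\mathcal T_q\sigma U^*$. Since $\Psi_0$ commutes with $\mathcal T_q$ and $\sigma$, the proposition follows with $Q=q^3$. □

**Theorem 8** *For every $r\ge2$ there is $\lambda_r>0$ with the following property. For every $0<\lambda\le\lambda_r$ there are parameters $\varepsilon,\varphi,\gamma$ and an interior starting point of $(\mathrm P_1)$ such that the short step algorithm of order $r$ with stepsize $\lambda$ generates a bounded sequence of interior points whose objective values converge to $0$. The optimal value is less than $-8$, so no accumulation point is optimal.*

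*Proof:* We transfer the orbit of Proposition 7 to $(\mathrm P_1)$ by the Lyapunov–Perron argument. The map $\mathcal M_\eta=\mathcal T_Q^{-1}\circ\Psi_\eta^{3N}$ is smooth in $(U,\eta)$ near $(U^*,0)$, and $\mathcal M_0(U^*)=U^*$. Let $\Lambda$ be the derivative of $\mathcal M_0$ at $U^*$. Choose $\bar Q\in(Q,1)$ different from the moduli of all eigenvalues of $\Lambda$.

On the Banach space of sequences $e=(e_l)_{l\ge0}$ with norm $\sup_l\bar Q^{-l}|e_l|$, consider
$$(e,\eta)\mapsto\big(U^*+e_{l+1}-\mathcal M_{Q^l\eta}(U^*+e_l)\big)_{l\ge0}.$$
Near $(0,0)$ this is a $C^1$ map into the same space, and it vanishes at $(0,0)$. Its derivative in $e$ there is $e\mapsto(e_{l+1}-\Lambda e_l)_l$.

This operator has a bounded right inverse. On the spectral subspace of $\Lambda$ with moduli below $\bar Q$, solve forward from $e_0=0$. On the complementary spectral subspace, solve backward from infinity. By the implicit function theorem, for some $\eta>0$ there is a sequence $U_l\to U^*$ with $U_{l+1}=\mathcal M_{Q^l\eta}(U_l)$.

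By (9), the orbit of $U_0$ under $\Psi_\eta$ satisfies
$$\Psi_\eta^{3Nl+k}(U_0)=\mathcal T_Q^{\,l}\,\Psi_{Q^l\eta}^{\,k}(U_l),\qquad 0\le k<3N .$$
The points $\Psi_{Q^l\eta}^k(U_l)$ are interior and bounded. Hence $p,w,c\to0$ along the whole orbit.

Again by (9), $\Psi_1\circ\mathcal T_\eta=\mathcal T_\eta\circ\Psi_\eta$. So the orbit of $\mathcal T_\eta U_0$ under $\Psi_1$ consists of interior points of $(\mathrm P_1)$ with $p,w,c\to0$, and its objective values tend to $0$. Proposition 4 gives the last assertion. □

## 5 Concluding Remarks

Together with [8] for $r=1$, Theorem 8 shows that no order admits a global convergence theorem for all sufficiently small constant stepsizes, even if the bound on the stepsize may depend on the size of the matrices. Proposition 2 shows that the example of [8] cannot reveal this for $r\ge2$.

The failure also looks different from that of [8]. There the iterates converge to a boundary point. In Theorem 8 they approach the non-optimal face $p=w=c=0$ and circulate around it. Each crossing of an edge lowers the mean of the Schur complements $s_j$ by a fraction of order $\lambda^r$, and consecutive crossings are separated by a number of iterations of order $\lambda^{-r-1}$. A numerical experiment with small steps would therefore be unlikely to notice the effect.

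Theorem 8 is weaker than the first order result of [8] in three respects. The parameters $\varphi$ and $\gamma$ depend on $\lambda$, and neither they nor $\lambda_r$ are explicit. We do not claim that the program is nondegenerate everywhere. Finally, we obtain a failing starting point, but not an open set of them. We do not know whether a short step algorithm of order $r\ge2$ with a small stepsize can fail from a set of starting points of positive measure.
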